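# Exponential volume of Hilbert space geometry in generic spin chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential growth of the eigenstate-averaged quantum metric with the system size is a standard signature of quantum chaos. For generic short-range systems it has rested on numerics and on the eigenstate thermalization hypothesis. We prove, without such a hypothesis, that the volume of this metric grows exponentially. Consider an open chain of $L\ge 6$ spins-1/2 with arbitrary nonzero nearest-neighbour couplings. For almost every choice of on-site vector fields, the space of all fields on the end spin has volume at least $2^{L/2}/128$. The same bound holds almost surely for the rotations of one spin in a Haar-random brickwork Floquet circuit. For the integrable XY chain the volume is at most polynomial in $L$. The lower bounds follow from a topological inequality, valid for any system containing a spin-1/2 whose degeneracies are bounded and not permanent: either the volume is at least of the order of the square root of the Hilbert space dimension, or a finite fraction of the levels cross exactly. The bounds concern the total volume, not the metric at a typical point.

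---

***Introduction.*** The quantum geometric tensor measures how fast eigenstates change with the couplings [1]. Pandey et al. [2] proposed its average over the spectrum as a test for chaos. The average should be exponential in the number of spins $L$ for a generic system, and polynomial along deformations that preserve integrability. The test is now widely used [3–5].

Sharipov et al. [6] turned it into a question about the whole parameter manifold. For $N\times N$ random matrices they found a hemisphere of radius $\sqrt{(N-1)/2}$, which acquires a conical tip when the unperturbed matrix is diagonal. They also noted that level crossings, which act as monopoles of the Berry curvature, accumulate at the tip.

Exact results of this kind [6–8] concern random matrices, in which all pairs of states are coupled. For a local perturbation of a short-range system, the usual derivation assumes eigenstate thermalization. It also assumes that the spectral function of the perturbation does not vanish at frequencies of order $2^{-L}$. Both assumptions refer to exponentially long times, which locality bounds do not reach. To our knowledge, no exponential lower bound on this geometry has been proved for generic short-range spin-1/2 systems.

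In this Letter we prove such a bound for the volume of the manifold swept out by the three controls of one spin. It holds for almost every field configuration in any chain with nonzero bonds, and for almost every Floquet circuit of two-spin gates. The couplings need not be weak or strong. The reason is topological. The spectrum carries monopoles of total charge of order $N^2$. If degeneracies are bounded and levels do not cross on surfaces, the flux of these monopoles can be absorbed only by a genuinely three-dimensional motion of the eigenstates.

Several ingredients have precedents.

- Bounds on a quantum volume by a topological invariant are known for gapped static and Floquet bands [9,10], and have been formulated as calibration inequalities [11]. Here the gaps close, and the invariant is the charge of the degeneracies.
- Sum rules for that charge are known for spin clusters in a magnetic field [12,13] and for Floquet bands with a winding number [14,15]. Monopoles in chaotic spectra were studied in Ref. [16].
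- The three-level form that we use appears as a torsion tensor in nonlinear optics [17,18].
- The non-crossing rule [19] concerns unrestricted matrices. For spin chains, generic simplicity of the spectrum is known [20], but this does not exclude crossing surfaces.

The new steps are the conversion of monopole charge into volume, and a proof that generic local systems have bounded degeneracies and no crossing surfaces.

***Quantum Geometric Tensor.*** Let $|n\rangle$, $n=1,\dots,N$, be the eigenstates of a Hamiltonian or a Floquet operator depending on three parameters. Where the spectrum is simple, define the one-forms $A_{nk}=\langle n|dk\rangle$. For $n\neq k$,

$$A_{nk}=\frac{\langle n|dH|k\rangle}{E_k-E_n}, \tag{1}$$

and the same formula holds for a unitary operator and its eigenvalues. The metrics of one state, of a set $I$ of states, and of the averaged spectrum are

$$g^{(n)}=\sum_{k\ne n}|A_{kn}|^2,\qquad g^I=\sum_{n\in I}g^{(n)},\qquad G=\frac1N\sum_{n=1}^N g^{(n)} . \tag{2}$$

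The tensor $G$ is the one studied in Ref. [6], before any ensemble average. We use no energy cutoff. For each of these metrics we write

$$\mathrm{Vol}(g)=\int\sqrt{\det g}\;d^3\lambda ,$$

where the integral runs over the points with simple spectrum.

***Geometry of a Single-Spin Perturbation.*** Let the Hilbert space be $\mathbb C^2\otimes\mathbb C^M$, with $N=2M$, and call the first factor spin 1. We consider the static and Floquet families

$$H(\vec h)=H_0+\vec h\cdot\vec\sigma_1,\quad \vec h\in\mathbb R^3,\qquad\qquad U(u)=U_0\,(u\otimes 1),\quad u\in SU(2). \tag{3}$$

For now, $H_0$ is any Hermitian matrix and $U_0$ is any unitary matrix.

Energies are labelled in increasing order. The eigenvalues $e^{i\theta_n}$ of $U(u)$ are labelled by $n\in\mathbb Z$, with $\theta_n\le\theta_{n+1}$ and $\theta_{n+N}=\theta_n+2\pi$. Since $\det U(u)$ is constant, we can hold $\theta_1+\dots+\theta_N$ fixed, which makes each $\theta_n$ continuous on $SU(2)$.

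In the static case, an infinite field along a unit vector $\vec e$ freezes spin 1. If it is frozen in the state $|\vec e\,\rangle$, the rest of the system has the Hamiltonian

$$K(\vec e)=\langle \vec e\,|H_0|\vec e\,\rangle .$$

We need three definitions. Let $2\le m\le N/4$.

- The family is **$m$-regular** if its spectrum is simple at some point and no eigenvalue ever has multiplicity above $m$. In the static case we require the same of $K(\vec e)$, $\vec e\in S^2$.
- A level is **crossing** if the set of parameters at which it is degenerate has positive area (two-dimensional Hausdorff measure). Degeneracies at points or along curves do not count. The number of crossing levels is $N_\times$.
- The **window** $I_p$ consists of the levels congruent to $p-m+2,\dots,p+m-1$. Congruence is modulo $M$ in the static case, where $1\le p\le M$, and modulo $N$ in the Floquet case, where $1\le p\le N$. A window has fewer than $4m$ levels.

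**Theorem 1.** *Every $m$-regular family (3) satisfies*

$$\mathrm{Vol}(G)\ \ge\ \frac{\sqrt N}{8m}\left(1-\frac{4mN_\times}{N}\right). \tag{4}$$

*Moreover, every window that contains no crossing level satisfies*

$$\mathrm{Vol}(g^{I_p})\ \ge\ N/4 . \tag{5}$$

For bounded $m$, a volume much smaller than $\sqrt N$ therefore forces a finite fraction of all levels to cross on surfaces. This is the familiar spectral mark of symmetry or integrability. Equation (5) shows that, in the absence of crossings, the large volume is present throughout the spectrum.

***Volume from topology.*** Split the Berry curvature of level $n$ into the contributions of the other levels,

$$F_n=\sum_{k\neq n}\omega_{nk},\qquad \omega_{nk}=-i\,A_{nk}\wedge A_{kn}=-\omega_{kn}. \tag{6}$$

Each $\omega_{nk}$ is real and gauge invariant. The form $F_n$ is closed, but the individual terms are not:

$$d\omega_{nk}=2\sum_{l\ne n,k}\mathrm{Im}\,\big(A_{nk}\wedge A_{kl}\wedge A_{ln}\big). \tag{7}$$

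The right side contains only eigenvectors, so the metric controls it however small the level spacings are.

**Lemma 1.** *Let $\alpha=\sum_{n<k}c_{nk}\,\omega_{nk}$, with real constants $c_{nk}$ that vanish unless $n,k\in I$. Then*

$$|d\alpha|\le 6\,\max|c_{nk}|\,\sqrt{\det g^I}\;d^3\lambda .$$

Equation (7) and Lemma 1 are proved in Appendix A. We apply the lemma to the pairs of nearby levels on opposite sides of the gap above level $p$:

$$\alpha_p=\sum_{\substack{n\le p<k\\ k-n<m}}\omega_{nk}. \tag{8}$$

In the static case all labels lie in $\{1,\dots,N\}$, and we include in $\alpha_p$ the same sum with $p$ replaced by $p+M$. In both cases only levels of $I_p$ enter.

The form $\alpha_p$ contains the whole singular part of the Berry flux leaving the monopoles in these gaps. Their net charge is of order $N$, and $d\alpha_p$ must absorb it. The precise statement is proved in Appendix B.

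**Lemma 2.** *In an $m$-regular family, let $\mathcal J$ be any set of indices $p$ whose windows contain no crossing level. Then*

$$\int\Big|\sum_{p\in\mathcal J}d\alpha_p\Big|\ \ge\ \frac{\pi N}{2}\,|\mathcal J| .$$

*Proof of Theorem 1.* For $\mathcal J=\{p\}$, the two lemmas give $\mathrm{Vol}(g^{I_p})\ge\pi N/12\ge N/4$.

Now let $\mathcal J$ contain all admissible $p$. Each level belongs to fewer than $2m$ windows, so $|\mathcal J|\ge N/2-2mN_\times$. A pair of levels at distance below $m$ straddles fewer than $m$ gaps, so the coefficients of $\sum_{p\in\mathcal J}\alpha_p$ are at most $m$ in modulus. Apply Lemma 1 with all levels in $I$, so that $g^I=NG$:

$$6m\,N^{3/2}\,\mathrm{Vol}(G)\ \ge\ \frac{\pi N}{2}\Big(\frac N2-2mN_\times\Big).$$

Since $\pi/24>1/8$, Eq. (4) follows. ∎

***Geometry of Generic Spin Chains.*** We now specialize to $L$ spins-1/2, so that $N=2^L$. Consider the open chain

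$$H_0=\sum_{j=1}^{L-1}W_j+\sum_{j=2}^{L}\vec b_j\cdot\vec\sigma_j,\qquad W_j=\sum_{\mu,\nu\in\{x,y,z\}}W_j^{\mu\nu}\,\sigma_j^\mu\sigma_{j+1}^\nu\ \ne 0 . \tag{9}$$

The bonds are fixed and otherwise arbitrary. Uniform Ising, XXZ and Heisenberg couplings are examples.

**Theorem 2.** *Let $L\ge6$, and consider any of the following.*

*(a) The chain (9), for Lebesgue-almost every $(\vec b_2,\dots,\vec b_L)\in\mathbb R^{3(L-1)}$.*

*(b) Almost every $H_0$ in an affine space of Hamiltonians that contains all the chains (9) for one choice of the bonds.*

*(c) Almost every Floquet operator $U_0$ that is a product, in a fixed order, of independent Haar-random two-spin gates, with at least one gate on each bond $(j,j+1)$, $1\le j<L$.*

*Then the family (3) is $16$-regular and has no crossing level. Consequently, with $m=16$,*

$$\mathrm{Vol}(G)\ \ge\ \frac{2^{L/2}}{128},\qquad\qquad \mathrm{Vol}(g^{I_p})\ \ge\ 2^{L-2}\quad\text{for every }p. \tag{10}$$

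Appendix C bounds the multiplicities, and Appendix D excludes crossings and permanent degeneracies. Equation (10) then follows from Theorem 1.

Part (a) allows any distribution of the vector fields that has a density, so the disorder may be arbitrarily weak or strong. Part (b) covers generic nearest-neighbour Hamiltonians on a ring. It also covers a box in any dimension, with spin 1 at a corner. Part (c) includes brickwork circuits, both open and periodic.

For circuits the bound can be stated at a single point of parameter space. Let $G$ be the $3\times3$ metric of $U_0e^{i\vec x\cdot\vec\sigma_1}$ at $\vec x=0$. The operators $U_0$ and $U_0(u\otimes1)$ have the same distribution, and $SU(2)$ has volume $2\pi^2$ in these units. Hence the ensemble average obeys

$$\overline{\sqrt{\det G}}\ \ge\ \frac{2^{L/2}}{256\,\pi^2}. \tag{11}$$

As on the random-matrix hemisphere of Ref. [6], all points of this manifold are statistically equivalent. Moving on it does not weaken any entangling gate.

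For an Ising bond the result reduces to two parameters. If $W_1$ commutes with $\sigma_1^z$, a rotation of $\vec h$ about the $z$ axis by an angle $\phi$ acts on the eigenstates as $e^{-i\phi\sigma_1^z/2}$. Then $G$ is independent of $\phi$ and $G_{\phi\phi}\le1/4$. The determinant of $G$ is at most $G_{\phi\phi}$ times the determinant of the remaining $2\times2$ block, so $\mathrm{Vol}(G)\le\pi\cdot\mathrm{Area}$. In case (a), the surface $H_0+x\sigma_1^x+y\sigma_1^z$, $x>0$, therefore has area at least $2^{L/2}/(128\pi)$.

***Geometry of an Integrable Chain.*** Two upper bounds show that Eq. (10) is not caused by a divergence at the degeneracies, and that it fails for free fermions. They are proved in Appendix E.

**Proposition 3.** *Consider families (3) whose spectrum is simple at some point.*

*(a) There is an absolute constant $C$ such that $\mathrm{Vol}(G)\le N^C$.*

*(b) Let $H_0$ be an XY chain, that is, a chain (9) with $\mu,\nu\in\{x,y\}$ and all $\vec b_j$ along $z$. Then $\mathrm{Vol}(G)\le(2L+1)^{15}$.*

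Thus $\log\mathrm{Vol}(G)$ is of order $L$ in the generic systems of Theorem 2, and at most of order $\log L$ in the XY chain. Almost every tilt of the fields of the XY chain, however small, raises its volume to at least $2^{L/2}/128$.

***Conclusions and Outlook.*** We have shown that the controls of a single spin sweep out an exponentially large manifold in generic spin chains and Floquet circuits. No assumption about thermalization, level statistics or relaxation was needed. The argument applies equally to ergodic and localized systems, because it uses only the monopole charge, bounded degeneracy and the absence of crossing surfaces.

The result has three limits. First, it does not say how the volume is distributed. The volume could concentrate in thin regions, and in the static case these could lie at very strong fields. We therefore obtain no bound on the metric at a typical point, or on the metric with an energy cutoff. Second, Theorem 2 does not certify a prescribed clean Hamiltonian, for which the hypotheses of Theorem 1 must be checked separately. Third, the random-matrix scaling $G\sim N$ suggests a volume of order $N^{3/2}$, while we prove $N^{1/2}$. We do not know whether the exponent in Eq. (4) can be improved without further assumptions.

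---

# Supplemental Material

## Appendix A: The three-level form

Put $T_{nkl}=A_{nk}\wedge A_{kl}\wedge A_{ln}$. This form is invariant under cyclic permutations of its indices. Since $\overline{A_{nk}}=-A_{kn}$, we also have $\overline{T_{nkl}}=T_{nlk}$. The identity $dA_{nk}=-\sum_lA_{nl}\wedge A_{lk}$ gives

$$d(A_{nk}\wedge A_{kn})=\sum_l\,(T_{nkl}-T_{nlk}).$$

The terms $l=n$ and $l=k$ vanish, and Eq. (7) follows.

*Proof of Lemma 1.* Extend $c_{nk}$ antisymmetrically. Let $a$ be the off-diagonal part of the matrix $A$, and let $P_I$ be the coordinate projector onto $I$. By Eq. (7),

$$d\alpha=\mathrm{Im}\,\mathrm{Tr}\big[(c\circ a)\wedge P_Ia\wedge aP_I\big],$$

where $\circ$ is the entrywise product. For a tangent vector $v$, the Hilbert–Schmidt norms satisfy

$$\|P_Ia(v)\|^2=\|a(v)P_I\|^2=g^I(v,v),\qquad \|c\circ a(v)\|\le\max|c_{nk}|\,\sqrt{g^I(v,v)} .$$

Evaluate $d\alpha$ on a basis $v_1,v_2,v_3$ in which $g^I$ is diagonal. There are six terms, and each is at most $\max|c_{nk}|\prod_i\sqrt{g^I(v_i,v_i)}$. ∎

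We also need Stokes' theorem in the presence of a small singular set.

**Lemma 3.** *Let $Y$ be a closed three-dimensional ball or $SU(2)$, and let $D\subset Y$ be compact with zero area. Let $\beta$ be a smooth bounded two-form on $Y\setminus D$ with $d\beta$ integrable. Then $\int_Yd\beta=\int_{\partial Y}\beta$.*

*Proof.* Cover $D$ by finitely many open balls of radii $r_i$, with $\sum r_i^2<\epsilon$. Choose smooth functions $0\le\eta_i\le1$ that vanish on the $i$-th ball, equal $1$ outside the doubled ball, and satisfy $|d\eta_i|\le2/r_i$. Put $\eta=\prod_i\eta_i$. Then

$$\int_{\partial Y}\eta\beta=\int_Y\eta\,d\beta+\int_Yd\eta\wedge\beta .$$

The last term is $O(\sum r_i^2)=O(\epsilon)$. The set where $\eta\ne1$ has volume $O(\epsilon)$ and meets $\partial Y$ in area $O(\epsilon)$. Let $\epsilon\to0$. ∎

## Appendix B: Calculation of the flux

Here we prove Lemma 2. We may assume that $\sum_{p\in\mathcal J}d\alpha_p$ is integrable, since otherwise there is nothing to prove.

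The discriminant is a polynomial in the parameters and does not vanish identically. The points with simple spectrum therefore form a dense open set of full measure. Bounds and identities obtained on this set extend by continuity to all points where the forms are smooth.

For $p\in\mathcal J$, let $D_p$ be the set where some level of $I_p$ is degenerate. It is closed and has zero area, and $\alpha_p$ is smooth outside it.

### 1. Static family

Put $\varphi_n=\mathbf 1_{n>p}+\mathbf 1_{n>p+M}$. Note that $\varphi_{M+n}=\varphi_n+1$ for $1\le n\le M$. Write $\alpha_p$, and define its complement $\beta_p$, as

$$\alpha_p=\sum_{0<k-n<m}(\varphi_k-\varphi_n)\,\omega_{nk},\qquad \beta_p=\sum_{k-n\ge m}(\varphi_k-\varphi_n)\,\omega_{nk}. \tag{B1}$$

The form $\alpha_p+\beta_p$ is the sum of the Berry curvatures $i\,\mathrm{Tr}(\Pi\,d\Pi\wedge d\Pi)$ of the projectors onto the lowest $p$ and the lowest $p+M$ levels. It is smooth and closed outside $D_p$. Hence $\beta_p$ extends smoothly to the complement of $D_p$, and $d\beta_p=-d\alpha_p$.

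By $m$-regularity, $E_{n+m}>E_n$ everywhere. Equation (1) then shows that $\beta_p$ is bounded on every ball. Lemma 3 gives

$$\int\Big|\sum_{p\in\mathcal J}d\alpha_p\Big|\ \ge\ \Big|\sum_{p\in\mathcal J}\int_{|\vec h|=R}\beta_p\Big| . \tag{B2}$$

*The limit $R\to\infty$.* Write $\vec h=\vec e/t$ with $|\vec e\,|=1$. For small $t$, let $\Pi_\pm$ be the spectral projectors of $\vec e\cdot\vec\sigma_1+tH_0$ near $\pm1$. With $\kappa=\|H_0\|+1$, set

$$\tilde H(t,\vec e)=\sum_\pm\Big[\frac{\vec e\cdot\vec\sigma_1+tH_0\mp1}{t}\pm\kappa\Big]\Pi_\pm .$$

For $t>0$, this matrix is obtained from $H$ by shifting its two bands without changing their order. It has the same labelled eigenstates and the same forms $\omega_{nk}$. It extends smoothly to $t=0$, where

$$\tilde H(0,\vec e)=\sum_\pm|\pm\vec e\,\rangle\langle\pm\vec e\,|\otimes\big(K(\pm\vec e)\pm\kappa\big).$$

Its multiplicities are at most $m$, including at $t=0$. By compactness and Eq. (1), the restriction of $\beta_p$ to the sphere of directions is bounded uniformly for small $t$. It converges as $t\to0$ wherever both $K(\pm\vec e)$ have simple spectrum, which is almost everywhere. By dominated convergence, the limit of the flux in Eq. (B2) may be computed at $t=0$.

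*The flux at $t=0$.* Let $v_n(\vec e)$ be the ordered eigenvectors of $K(\vec e)$. The eigenstates are

$$|n\rangle=|-\vec e\,\rangle\otimes v_n(-\vec e),\qquad |M+n\rangle=|\vec e\,\rangle\otimes v_n(\vec e),\qquad 1\le n\le M .$$

For two levels of the lower band, $\omega_{nk}$ is the pull-back of $\omega_{M+n,M+k}$ under $\vec e\mapsto-\vec e$. This map reverses the orientation of $S^2$, and the two forms have equal coefficients in Eq. (B1). All contributions from pairs within a band therefore cancel.

For levels in different bands,

$$\omega_{n,M+k}=q_{nk}\,\omega_0,\qquad q_{nk}=|\langle v_n(-\vec e)|v_k(\vec e)\rangle|^2 .$$

Here $\omega_0$ is the Berry curvature of a free spin. With a suitable orientation, it is half the area form of $S^2$. The matrix $q$ is doubly stochastic, so

$$\sum_{n,k=1}^M(\varphi_{M+k}-\varphi_n)\,q_{nk}=M .$$

The form $\beta_p$ omits the terms with $M+k-n<m$. These have $k<m$ and coefficient $0$ or $1$, so they sum to less than $m$. For every $p\in\mathcal J$, the limiting flux is thus at least $2\pi(M-m)\ge\pi N/2$. Inserting this in Eq. (B2) proves the static case.

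### 2. Floquet family

Use the labels $p+1,\dots,p+N$, and put $\theta_{kn}=\theta_k-\theta_n$. Define

$$\gamma_p=\sum_{n<k}(\theta_{kn}-\sin\theta_{kn})\,\omega_{nk}.$$

The logarithm $\Theta=\sum_n\theta_n|n\rangle\langle n|$ is smooth wherever $\theta_p<\theta_{p+1}$. By Eq. (1),

$$\gamma_p=\tfrac i2\,\mathrm{Tr}\big(d\Theta\wedge\psi(\mathrm{ad}_\Theta)\,d\Theta\big),\qquad \psi(x)=\frac{x-\sin x}{x^2}.$$

The function $\psi$ is entire, so $\gamma_p$ is smooth outside $D_p$. It is the standard primitive of the winding density [21]:

$$\mathrm{Tr}\,(U^{-1}dU)^3=6\,d\gamma_p . \tag{B3}$$

To verify Eq. (B3), note that in the eigenbasis $U^{-1}dU$ has off-diagonal entries $(e^{i\theta_{kn}}-1)A_{nk}$ and diagonal entries $i\,d\theta_n$. For $x+y+z=0$,

$$(e^{ix}-1)(e^{iy}-1)(e^{iz}-1)=2i(\sin x+\sin y+\sin z).$$

By Eq. (7), the terms of the trace with three distinct indices then sum to $-3\sum_{n\ne k}\sin\theta_{kn}\,d\omega_{nk}$. The terms with two equal indices sum to $3\sum_{n\ne k}(1-\cos\theta_{kn})\,d\theta_{kn}\wedge\omega_{nk}$. Finally, $\sum_{n\ne k}\theta_{kn}\,d\omega_{nk}=-2\sum_n\theta_n\,dF_n=0$. These three facts give Eq. (B3).

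With the present labels, $\alpha_p=-\sum_{k-n>N-m}\omega_{nk}$. We claim that

$$\beta_p=\frac{\gamma_p}{2\pi}+\alpha_p$$

is bounded. By Eq. (1), $\omega_{nk}=O(|e^{i\theta_{kn}}-1|^{-2})$. By $m$-regularity and compactness, $\theta_{n+m}-\theta_n$ is bounded below by a positive constant. There are two cases.

- If $k-n\le N-m$, then $\theta_{kn}$ stays away from $2\pi$. The coefficient of $\omega_{nk}$ in $\beta_p$ vanishes to third order at $\theta_{kn}=0$.
- If $k-n>N-m$, then $\theta_{kn}$ stays away from $0$. The coefficient is $(\theta_{kn}-\sin\theta_{kn})/2\pi-1$, which vanishes to third order at $\theta_{kn}=2\pi$.

This proves the claim. Lemma 3 now gives $\int\sum_{p\in\mathcal J}d\beta_p=0$. Since $U^{-1}dU=u^{-1}du\otimes1$, the winding density integrates to $\pm24\pi^2M$. Therefore

$$\Big|\int\sum_{p\in\mathcal J}d\alpha_p\Big|=\frac{24\pi^2M}{12\pi}\,|\mathcal J|=\pi N\,|\mathcal J| .$$

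This completes the proof of Lemma 2. ∎

## Appendix C: Bound on the multiplicities

The argument sends the fields to infinity along a variety, in the spirit of Ref. [22]. Let $s\in\{\pm1\}^{L-1}$ label the $\sigma^z$ basis of spins $2,\dots,L$.

**Lemma 4.** *Fix a complex $N\times N$ matrix $Q$.*

*(a) The set of $b\in\mathbb C^{L-1}$ for which $Q+\sum_{j\ge2}b_j\sigma_j^z$ has an eigenvalue of algebraic multiplicity above $16$ has dimension at most $L-5$.*

*(b) The same holds for $Q\Lambda(t)$, where $\Lambda(t)=\prod_{j\ge2}t_j^{\sigma_j^z}$ and $t\in(\mathbb C^*)^{L-1}$, provided that the compression of $Q$ to each subspace $\mathbb C^2\otimes\mathrm{span}\{|s\rangle:s\in S\}$ is invertible.*

*Proof.* The set is algebraic. Suppose that its dimension is at least $L-4$. Then its projection onto some $L-4$ of the coordinates is dense. Put $x_j=\mathrm{Re}\,b_j$ in case (a) and $x_j=\log|t_j|$ in case (b). For every $R$, the set contains a point with $|x_j-2^jR|\le1$ on those coordinates. We have no control of the other three.

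Take $R$ large and put $d_s=\sum_jx_js_j$. Two distinct configurations that agree on the three uncontrolled sites satisfy $|d_s-d_{s'}|\ge R$. Among any nine configurations, two agree on those sites. The ordered numbers $d_s$ therefore split into groups of at most eight, separated by gaps of at least $R/8$. Each configuration corresponds to two states, because of spin 1.

In case (a), every eigenvalue of $\tau Q+\sum_j b_j\sigma_j^z$, $0\le\tau\le1$, lies within $\|Q\|$ of an eigenvalue of the diagonal matrix. For large $R$ the groups stay separated as $\tau$ varies. Each carries at most $16$ eigenvalues, which is a contradiction.

In case (b), let $y$ be the midpoint of one of the gaps and let $S=\{s:d_s>y\}$. Expand in principal minors:

$$\det(\lambda-Q\Lambda)=\sum_T(-1)^{|T|}\det Q_T\,\det\Lambda_T\;\lambda^{N-|T|}.$$

On the circle $|\lambda|=e^y$, the factor $|\det\Lambda_T\,\lambda^{N-|T|}|$ is largest for $T=\{\pm\}\times S$. It exceeds each of the others by a factor of at least $e^{R/16}$. For this $T$, $\det Q_T\ne0$ by assumption. By Rouché's theorem, exactly $2|S|$ eigenvalues lie outside the circle when $R$ is large. Again each group carries at most $16$ eigenvalues, a contradiction. ∎

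*Hamiltonians.* Fix all couplings except the $z$ components $b\in\mathbb R^{L-1}$ of the fields. Consider the semialgebraic set of pairs $(\vec h,b)$ at which some multiplicity exceeds $16$. By Lemma 4(a), its fibre over each $\vec h$ has dimension at most $L-5$. The set thus has dimension at most $L-2$, and its projection to $\mathbb R^{L-1}$ has measure zero [23]. The same argument applies to $1\otimes K(\vec e)$, $\vec e\in S^2$. Fubini's theorem gives the multiplicity bound in parts (a) and (b) of Theorem 2.

*Circuits.* For $Q=U_0$, the determinants required in Lemma 4(b) are polynomials in the gates. They equal $1$ when all gates are the identity, so they are almost surely nonzero. Replacing $U_0$ by $U_0(u\otimes1)$ does not change them.

The same dimension count now shows that, for almost every choice of phases $t_j$, the family $U_0\Lambda(t)(u\otimes1)$ has multiplicities at most $16$ on all of $SU(2)$. Each phase can be absorbed into the first gate acting on its site. Hence $U_0\Lambda(t)$ has the same distribution as $U_0$, which gives the multiplicity bound in part (c).

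## Appendix D: Absence of crossing surfaces

### 1. Reduction to one example

Extend the parameters to $\vec h\in\mathbb C^3$ or $u\in SL_2(\mathbb C)$. Let $\mathcal P$ be the complexified space of couplings, which is an affine space or a product of copies of $GL_4(\mathbb C)$. It is irreducible, and any proper subvariety meets the physical couplings in a set of measure zero.

Fix a complex curve $\Gamma$ in parameter space:

$$\vec h(z)=\vec h_0+z\,\vec e_0\qquad\text{or}\qquad u(z)=v\,\mathrm{diag}(z,z^{-1}),\quad v=e^{i\pi\sigma^x/4}.$$

Here $\vec h_0$ and the unit vector $\vec e_0$ are real and will be chosen below. Call a point of $\mathcal P$ *good* if it satisfies two conditions.

**(i)** In the static case, $K(\vec e_0)$ and $K(-\vec e_0)$ have simple spectra. In the Floquet case, take $\xi=v\,\mathrm{diag}(1,0)$ and $\xi=v\,\mathrm{diag}(0,1)$. For both, each of the rank-$M$ matrices $U_0(\xi\otimes1)$ and $(\mathrm{adj}\,\xi\otimes1)U_0^{-1}$ has $M$ distinct nonzero eigenvalues.

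**(ii)** At every point of $\Gamma$, all eigenspaces are one-dimensional.

Condition (i) makes the spectrum simple at all complex parameters near the points at infinity of $\Gamma$, uniformly for nearby couplings. In the static case the eigenvalues there are $\pm\sqrt{\vec h\cdot\vec h}$ plus those of $K(\pm\vec e_0)$, up to $o(1)$. In the Floquet case, $u=\lambda\xi'$ and $u^{-1}=\lambda\,\mathrm{adj}\,\xi'$, with $\xi'$ near $\xi$ and $|\lambda|$ large. There are then $M$ distinct eigenvalues of order $|\lambda|$ and $M$ distinct eigenvalues of order $1/|\lambda|$.

*Good physical couplings have no crossing level.* Let $Z$ be the set of complex parameters at which some eigenspace has dimension at least two. It is algebraic, since this condition means that the powers $0,\dots,N-1$ of the matrix are linearly dependent. The set $Z$ contains all physical degeneracies, so a crossing level would imply $\dim_{\mathbb C}Z\ge2$.

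The projective closure of $Z$ would then meet that of $\Gamma$. In the static case this is because a surface meets every line in $\mathbb P^3$. In the Floquet case, the closure of $SL_2(\mathbb C)$ is a quadric in $\mathbb P^4$, and the closure of $\Gamma$ is its intersection with a plane. A surface in $\mathbb P^4$ meets every plane.

A finite point of intersection contradicts (ii). A point of intersection at infinity is a limit of points of $Z$, which contradicts (i).

Conditions (i) and (ii) also supply the points of simple spectrum required for $m$-regularity.

*One good point suffices.* The good set is constructible, by Chevalley's theorem on projections of algebraic sets. It is also open in the ordinary topology. Indeed, (i) is an open condition and controls $\Gamma$ outside a compact part, and (ii) is an open condition on that compact part. A nonempty open constructible subset of an irreducible variety contains the complement of a proper subvariety.

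It remains to find one good point, for one choice of $\Gamma$.

### 2. Matrix elements of a weakly coupled chain

For $2\le j\le L$, consider the chain on sites $j,\dots,L$,

$$H_j(J)=\sum_{i=j}^L\vec b_i\cdot\vec\sigma_i+\sum_{i=j}^{L-1}J_iW_i .$$

If $H_j(0)$ has simple spectrum, the eigenvectors $|a\rangle$ are analytic in small real $J$. They are labelled by the signs of the spins along the fields.

**Lemma 5.** *The fields can be chosen so that the following holds for every $j\ge2$. The spectrum of $H_j(0)$ is simple. If $a\ne a'$, and $\ell$ is the last site where these labels differ, then*

$$\langle a|W_{j-1}|a'\rangle=J_j\cdots J_{\ell-1}\,\big(w_{aa'}+O(J)\big), \tag{D1}$$

*where $w_{aa'}$ is a nonzero traceless matrix acting on spin $j-1$.*

*Proof.* We choose $\vec b_L,\dots,\vec b_2$ in turn. Suppose the statement holds for all indices above $j$. Write $b=|\vec b_j|$. The spectrum of $H_j(0)$ is simple for all but finitely many $b$.

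If $J_i=0$ for some $j\le i<\ell$, the eigenvectors factorize, and their factors on the sites beyond $i$ are orthogonal. The left side of Eq. (D1) then vanishes. It is therefore divisible by $J_j\cdots J_{\ell-1}$, and only the leading coefficient is in question.

Write $W_{j-1}=\sum_\mu\sigma_{j-1}^\mu O^\mu$, and let $O$ be one of the nonzero traceless matrices $O^\mu$ on spin $j$. It suffices to show that $\langle a|O|a'\rangle$ has a nonzero leading coefficient.

A nonzero traceless $2\times2$ matrix has no vanishing entry in the eigenbasis of $\vec e\cdot\vec\sigma$, for almost every direction $\vec e$. Choose the direction of $\vec b_j$ so that this holds for $O$ and for all the matrices $w_{cc'}$ of the previous step.

If $\ell=j$, the leading coefficient is an off-diagonal entry of $O$, which is nonzero. This case also starts the induction at $j=L$.

If $\ell>j$, write $a=(\tau,c)$ and $a'=(\tau',c')$, where $\tau,\tau'=\pm1$ and $c\ne c'$. Put $w=w_{cc'}$, and let $\Omega=E_c-E_{c'}\ne0$ be the energy difference for $H_{j+1}(0)$. First-order perturbation theory in $J_j$ gives the leading coefficient

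$$\sum_{\rho=\pm1}\left[\frac{w_{\tau\rho}\,O_{\rho\tau'}}{\Omega+(\tau-\rho)b}+\frac{O_{\tau\rho}\,w_{\rho\tau'}}{-\Omega+(\tau'-\rho)b}\right].$$

This is a rational function of $b$. The coefficient of $1/(\Omega+2\tau b)$ is $w_{\tau,-\tau}O_{-\tau,\tau}$ if $\tau'=\tau$, and $-2w_{\tau,-\tau}O_{\tau\tau}$ if $\tau'=-\tau$. Both are nonzero, so the function has finitely many zeros. Choose $b$ outside all these finite sets. ∎

### 3. A good Hamiltonian

Take the fields of Lemma 5 and consider

$$H(z,J)=\vec h(z)\cdot\vec\sigma_1+J_1W_1+H_2(J).$$

Choose $\vec e_0$ so that the matrices $w_{aa'}$ for $j=2$ have no vanishing entry in the eigenbasis of $\vec e_0\cdot\vec\sigma$. Take $\vec h_0\perp\vec e_0$ small and nonzero.

At $J=0$, condition (i) holds, and the eigenvalues are $E_a\pm\sqrt{|\vec h_0|^2+z^2}$. At $z=\pm i|\vec h_0|$, the matrix $\vec h(z)\cdot\vec\sigma$ is nilpotent and nonzero, so all eigenspaces are one-dimensional.

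Larger eigenspaces occur only when $4(|\vec h_0|^2+z^2)=(E_a-E_{a'})^2$ with $a\ne a'$. They are two-dimensional, spanned by states $|+,a\rangle$ and $|-,a'\rangle$. Because $\vec h_0$ is small, these finitely many points $z_*$ are real and nonzero, and $\vec h(z_*)$ is nearly parallel to $\pm\vec e_0$. In particular $\langle+|w_{aa'}|-\rangle\ne0$.

Fix one such eigenspace, and let $\ell$ be the last site where $a$ and $a'$ differ. Let $\Pi(z,J)$ be the Riesz projector that continues it analytically near $(z_*,0)$. Put $\Sigma=\vec h(z_*)\cdot\vec\sigma_1$. On the range of $\Pi$, the operator $\Pi\Sigma\Pi$ has two distinct eigenvalues. Choose its eigenbasis analytically, and let $F(z,J)$ be the $(+,-)$ entry of $H(z,J)$ in that basis.

Suppose that $J_i=0$ for some $1\le i<\ell$. Then $H_{i+1}(J)$ commutes with $H$, $\Pi$ and $\Sigma$, and it has two distinct eigenvalues on the range of $\Pi$. The restrictions of $H$ and $\Pi\Sigma\Pi$ to that range are then diagonal in the same basis, so $F=0$. Hence

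$$F(z,J)=J_1\cdots J_{\ell-1}\,f(z,J)$$

with $f$ analytic.

To evaluate $f(z_*,0)$, set $J_1=0$ and take the other $J_i$ small, real and nonzero. Choose $z$ near $z_*$ so that the two eigenvalues coincide, which is possible because $z_*\ne0$. The $2\times2$ block is then scalar, so the variation of the basis does not contribute to $\partial F/\partial J_1$. This derivative equals $\langle+,a|W_1|-,a'\rangle$, up to a normalization factor that tends to $1$ as $J\to0$. Equation (D1) gives

$$f(z_*,0)=\langle+|w_{aa'}|-\rangle\ne0 .$$

Now set all $J_i=\epsilon$, with $\epsilon>0$ small. Near each $z_*$, none of these blocks is scalar, so all eigenspaces are one-dimensional. On the rest of $\Gamma$ this property persists from $J=0$, by compactness and condition (i). Dividing $H$ by $\epsilon$ gives a good chain of the form (9), for the line through $\vec h_0/\epsilon$. Together with Appendix C, this proves parts (a) and (b) of Theorem 2.

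### 4. A good circuit

Apply Lemma 5 with $W_j=\sigma_j^x\sigma_{j+1}^x$ and small nonzero $J_j$. We obtain a nearest-neighbour Hamiltonian $H_2$ on sites $2,\dots,L$. It has simple spectrum, and $\sigma_2^x$ has no vanishing off-diagonal entry in its eigenbasis.

Write $H_2$ as a sum of bond terms $k_j$, with the fields included. On each bond $(j,j+1)$ with $j\ge2$, set one gate equal to $e^{i\delta k_j}$. On the bond $(1,2)$, set one gate equal to $e^{iJ_1w\otimes\sigma_2^x}$, where the $2\times2$ matrix $w$ is chosen below. Set all other gates equal to the identity. Then

$$U_0=e^{iJ_1w\otimes B}\,(1\otimes U_R),\qquad U_R=e^{i\delta H_2+O(\delta^2)},\qquad B=\sigma_2^x+O(\delta).$$

Fix $\delta>0$ so small that $U_R$ has simple spectrum and $B$ has no vanishing off-diagonal entry in its eigenbasis.

At $J_1=0$ the family is $u(z)\otimes U_R$. Condition (i) holds because $\mathrm{tr}\,\xi=\mathrm{tr}\,\mathrm{adj}\,\xi\ne0$. The matrix $u(z)$ is never scalar, and its trace is not constant. Eigenspaces of dimension above one therefore occur at only finitely many points $z_*$. They are two-dimensional, and $u(z_*)$ has distinct eigenvalues. Choose $w$ with nonzero off-diagonal entries in the eigenbasis of every $u(z_*)$.

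Repeat the argument of the previous subsection with the single coupling $J_1$, using $\Sigma=u(z_*)\otimes1$, and with $1\otimes U_R$ in place of $H_{i+1}$. It gives $F=J_1f$, where $f(z_*,0)$ is a nonzero multiple of $w_{+-}B_{aa'}\ne0$. The circuit is therefore good for small $J_1\ne0$. Together with Appendix C, this proves part (c) of Theorem 2. ∎

## Appendix E: Upper bounds on the volume

Consider any family of $d\times d$ Hermitian matrices $H(\vec h)$ that is affine in $\vec h\in\mathbb R^3$ and has simple spectrum somewhere. We first show that

$$\mathrm{Vol}\Big(\sum_ng^{(n)}\Big)\le4d^{15}. \tag{E1}$$

With $P_n=|n\rangle\langle n|$, we have $g^{(n)}=\frac12\mathrm{Tr}(dP_n)^2$. Hence $\sum_ng^{(n)}=\frac12\sum_a(df_a)^2$, where the $2d^3$ functions $f_a$ are the real and imaginary parts of the entries of the $P_n$. They take values in $[-1,1]$. By the Cauchy–Binet formula, the volume is at most

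$$2^{-3/2}\sum_{a<b<c}\int|df_a\wedge df_b\wedge df_c| .$$

By the area formula, each integral is at most $8$ times the maximal number of nondegenerate solutions of $(f_a,f_b,f_c)=\vec y$.

Let $\chi(E,\vec h)=\det(E-H(\vec h))$, so that $P_n=\mathrm{adj}(E_n-H)/\partial_E\chi(E_n,\vec h)$. Treat the three eigenvalues involved as additional unknowns, each subject to $\chi=0$, and clear denominators. Every nondegenerate solution becomes a nondegenerate solution of six real polynomial equations, of degree at most $d$, in six unknowns. Bézout's inequality allows at most $d^6$ of these [23]. There are at most $8d^9/6$ triples $(a,b,c)$, and Eq. (E1) follows.

Taking $d=N$ proves Proposition 3(a) for static families. For Floquet families, use ten real unknowns: the point $u\in S^3\subset\mathbb R^4$ and three complex eigenvalues. They satisfy ten real equations of degree at most $2N$, so the same count gives a fixed power of $N$.

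For the XY chain, introduce the Jordan–Wigner Majorana operators $\gamma_1,\dots,\gamma_{2L}$, with $\gamma_1=\sigma_1^x$ and $\gamma_2=\sigma_1^y$. Then $H(\vec h)$ is a real linear combination of the operators $\gamma_a$ and $i\gamma_a\gamma_b$, $a<b$. Thus

$$H(\vec h)=i\rho(Y(\vec h)),$$

where $\rho$ is the spin representation of $\mathfrak{so}(2L+1)$ and the real antisymmetric matrix $Y$ is affine in $\vec h$.

If $iY$ has eigenvalues $0,\pm\epsilon_1,\dots,\pm\epsilon_L$, then $H$ has eigenvalues $\frac12\sum_k\pm\epsilon_k$. The spectrum of $iY$ is therefore simple wherever that of $H$ is. There we can locally write $Y=OY_0O^T$, with $O$ orthogonal and $Y_0$ in a fixed Cartan subalgebra.

Let $a$ be the component of $O^TdO$ orthogonal to this subalgebra. In the respective weight bases, the off-diagonal part of $A$ is $a$ for the matrix $iY$, and $\rho(a)$ for $H$. In the Hilbert–Schmidt norm, $\|\rho(a)\|^2/N=\|a\|^2/8$. The metric $G$ of the chain is thus one eighth of the summed metric of the $(2L+1)$-dimensional family $iY(\vec h)$. Equation (E1) gives

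$$\mathrm{Vol}(G)\le8^{-3/2}\cdot4\,(2L+1)^{15}\le(2L+1)^{15},$$

which is Proposition 3(b). ∎
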